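\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Linear Separability and Maximal Probability:\\
A Short Proof by Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Bauman and Bauman, which identifies linearly separable classes with the classes of largest probability for their mean. If a class is not separable, then a logistic regression fitted to its slightly inflated labels is a larger class with the same mean. The argument uses only calculus and a finite first moment, and it needs no theorem about convex sets. We also show that the printed statement fails in two degenerate cases, and we settle both of them.
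\end{abstract}

\section{Introduction}\label{intro}

In one-class classification, a class has to be recovered from examples of its own members. Bauman and Bauman \cite{BB} proposed to do this by estimating the mean of the class and then selecting the largest part of the unlabeled data that has this mean. Their method rests on \cite[Theorem 1]{BB}, according to which a fuzzy set is maximal by probability for its mean exactly when a hyperplane separates it from its complement.

The difficult direction leads from maximality to separability. The usual proof forms the convex set of all moment vectors and obtains the hyperplane from the supporting hyperplane theorem. We argue the other way: we take a class that is not separable and produce a larger one, by setting the gradient of one smooth function equal to zero.

The contributions of this paper are the following:
\begin{itemize}
\item A proof of the theorem with no auxiliary lemmas and no separation or duality theorem (Section \ref{main}). It covers every distribution with a finite first moment, including empirical distributions.
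\item A correction of the statement. It can fail for the whole space, and for a class whose mean lies on the separating hyperplane (Section \ref{examples}). We prove it in all other cases, and deduce a version with no exceptions (Section \ref{equivalence}).
\end{itemize}

\section{Related work}\label{prior}

Earlier work falls into two groups. The first group concerns the statement. It is a form of the generalized Neyman--Pearson lemma, whose sufficiency part is due to Neyman and Pearson \cite{NP} and whose necessity part is due to Dantzig and Wald \cite{DW}. The largest probability of a class with mean $\alpha$ is the zonoid depth of $\alpha$ \cite{KM}, which was computed by linear programming in \cite{DKM}. The proof in \cite{BB} describes the boundary of the set of moment vectors by supporting hyperplanes and then intersects this set with a ray. Kulik and Tymoshkevych \cite{KT} treat measures that vanish on hyperplanes, also in infinite dimension, using weak compactness and a supporting hyperplane. Gilboa, Haim-Kislev and Slomka \cite{GHS} treat absolutely continuous measures by a topological argument followed by two approximation steps.

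The second group concerns the method. Silvapulle \cite{S} and Albert and Anderson \cite{AA} showed that the logistic likelihood of a finite sample attains its maximum when the two classes overlap, and not when they are separated. This is the closest precedent for our argument. That the fitted model reproduces the observed moments is a standard property of exponential families \cite{BN}. Proving a theorem of the alternative by minimizing a smooth function is also a known idea; see the log-sum-exp proof of Gordan's theorem in \cite[Section 2.2]{BL}, which goes back to Hiriart-Urruty.

Our own step is to apply the logistic fit to the labels $(1+\varepsilon)h$ in place of $h$, so that the likelihood equation itself exhibits a larger class with the same mean. We have not seen the theorem proved in this way. Observation (\ref{key}) below and the proof of sufficiency are the classical Neyman--Pearson computation, which also appears in \cite{BB}. None of the cited results is assumed in the proofs.

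\section{Proof}\label{proofsection}

Let $P$ be a Borel probability measure on $\mathbb{R}^n$ with $\int |x|\,dP<\infty$. The further assumptions of \cite{BB}, that the second moment is finite and that $P$ is not concentrated on a hyperplane, will not be needed.

A {\it class} is a Borel function $h:\mathbb{R}^n\to[0,1]$. Its probability is $P(h)=\int h\,dP$, and if $P(h)>0$ its mean is $\mu(h)=\int xh\,dP/P(h)$. We write
\[
z=(x,1)\in\mathbb{R}^{n+1},\qquad \varphi(h)=\int z\,h\,dP,\qquad t_+=\max(t,0).
\]
Thus $\varphi(h)=P(h)\,(\mu(h),1)$ when $P(h)>0$, and $b^Tz=c^Tx+d$ for $b=(c,d)\in\mathbb{R}^n\times\mathbb{R}$.

\subsection{Separable Classes and Maximal Classes}\label{main}

\begin{definition}
A class $h$ is {\it linearly separable} with $b=(c,d)$, where $c\neq0$, if almost everywhere
\begin{equation}\label{sep}
h=1 \ \text{ where } b^Tz>0,\qquad h=0 \ \text{ where } b^Tz<0 .
\end{equation}
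\end{definition}

For any class $h$ and any $b\in\mathbb{R}^{n+1}$ put
\[
\Delta_h(b)=\int\big[(b^Tz)_+-h\,b^Tz\big]\,dP=\int(b^Tz)_+\,dP-b^T\varphi(h).
\]
The expression in square brackets equals $(1-h)|b^Tz|$ where $b^Tz>0$, and $h|b^Tz|$ elsewhere. Hence
\begin{equation}\label{key}
\Delta_h(b)\geq0,\ \text{ with equality if and only if (\ref{sep}) holds almost everywhere.}
\end{equation}

\begin{definition}
Let $W_\alpha$ consist of the classes of positive probability with mean $\alpha$. A class $h\in W_\alpha$ is {\it maximal by probability} if $P(g)\leq P(h)$ for all $g\in W_\alpha$.
\end{definition}

\begin{theorem}\label{thm}
Let $h\in W_\alpha$.
\begin{enumerate}
\item If $h$ is maximal by probability and $P(h)<1$, then $h$ is linearly separable.
\item If $h$ is linearly separable with $b=(c,d)$ and $c^T\alpha+d\neq0$, then $h$ is maximal by probability.
\end{enumerate}
\end{theorem}

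\begin{proof}
{\bf Necessity.}
Suppose that $P(h)<1$ and that $h$ is not linearly separable. By (\ref{key}), $\Delta_h(b)>0$ for every $b\neq0$; for $c=0$ this uses $0<P(h)<1$. The function $\Delta_h$ is continuous and positively homogeneous, so $\Delta_h(b)\geq\delta|b|$, where $\delta>0$ is its minimum on the unit sphere. Fix $0<\varepsilon<\delta/|\varphi(h)|$ and consider the logistic loss
\[
L(b)=\int\log\big(1+e^{b^Tz}\big)\,dP-(1+\varepsilon)\,b^T\varphi(h).
\]
The derivative of $\log(1+e^t)$ lies between $0$ and $1$, and $|z|$ is integrable, so $L$ is finite and can be differentiated under the integral sign. Since $\log(1+e^t)\geq t_+$,
\[
L(b)\geq\Delta_h(b)-\varepsilon\,b^T\varphi(h)\geq\big(\delta-\varepsilon|\varphi(h)|\big)|b|\longrightarrow\infty
\quad\text{as }|b|\to\infty .
\]
Therefore $L$ attains its minimum at some $b$, and the equation $\nabla L(b)=0$ reads
\[
\varphi(g)=(1+\varepsilon)\,\varphi(h),\qquad\text{where}\quad g=\frac{e^{b^Tz}}{1+e^{b^Tz}} .
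\]
So $g$ is a class with mean $\alpha$ and probability $(1+\varepsilon)P(h)$, and $h$ is not maximal.

{\bf Sufficiency.}
Put $\kappa=c^T\alpha+d$. Every $g\in W_\alpha$ has $b^T\varphi(g)=\kappa P(g)$, so (\ref{key}), applied to $g$ and to $h$, gives
\begin{equation}\label{chain}
\kappa P(g)\leq\int(b^Tz)_+\,dP=\kappa P(h).
\end{equation}
The equality shows that $\kappa\geq0$. Hence $\kappa>0$, and $P(g)\leq P(h)$.
\end{proof}

This is the whole proof. The rest of the paper discusses the two side conditions and some consequences.

\subsection{Equivalence and the Degenerate Cases}\label{equivalence}

\begin{definition}
A point $\alpha$ is {\it inner} if $P\{x: c^T(x-\alpha)>0\}>0$ for every $c\neq0$.
\end{definition}

Once the whole space is set aside, the equivalence printed in \cite{BB} holds for inner means and for no others.

\begin{corollary}\label{inner}
Let $W_\alpha$ be non-empty.
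\begin{enumerate}
\item If $\alpha$ is inner, then a class $h\in W_\alpha$ with $P(h)<1$ is maximal by probability if and only if it is linearly separable.
\item If $\alpha$ is not inner, then all classes in $W_\alpha$ vanish almost everywhere outside one hyperplane. All of them are linearly separable, and some are not maximal.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Let $h$ be separable with $b=(c,d)$. If $\kappa=c^T\alpha+d$ were zero, then the equality in (\ref{chain}), which holds for any $\kappa$, would give $\int(c^T(x-\alpha))_+\,dP=0$. This is impossible for inner $\alpha$. So $\kappa>0$, and Theorem \ref{thm} gives both implications.

2. Take $c\neq0$ with $c^T(x-\alpha)\leq0$ almost everywhere. Each $g\in W_\alpha$ satisfies $\int c^T(x-\alpha)\,g\,dP=0$. Hence it vanishes almost everywhere outside the hyperplane $c^T(x-\alpha)=0$, and it is separable with $(c,-c^T\alpha)$. The class $g/2$ also lies in $W_\alpha$ and is not maximal.
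\end{proof}

In particular, if hyperplanes have probability zero, then the mean of every class is inner. For general $P$, all exceptions disappear when we work in the subspace that carries $W_\alpha$.

\begin{corollary}\label{all}
Let $h\in W_\alpha$, and let $E$ be an affine subspace of least dimension outside which every class in $W_\alpha$ vanishes almost everywhere. Then $h$ is maximal by probability if and only if (\ref{sep}) holds almost everywhere on $E$ for some $b=(c,d)$ with $c^T\alpha+d>0$. Here $c=0$ is allowed.
\end{corollary}

\begin{proof}
We have $P(E)>0$ and $\alpha\in E$. Conditioning $P$ on $E$ preserves the means of the classes carried by $E$ and divides their probabilities by $P(E)$. Also, affine functions on $E$ extend to $\mathbb{R}^n$. So we may assume that $E$ is the whole space, and then $\alpha$ is inner by the minimality of $E$ and part 2 of Corollary \ref{inner}.

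{\bf Necessity.} If $P(h)=1$, which is forced when $E$ is a point, take $b=(0,1)$. Otherwise Theorem \ref{thm} supplies $b$, and the proof of Corollary \ref{inner} shows that $c^T\alpha+d>0$.

{\bf Sufficiency.} This follows from (\ref{chain}), whose derivation did not use $c\neq0$.
\end{proof}

\subsection{Recovering a Class from its Mean}

For the empirical distribution of $x_1,\dots,x_N$, the algorithm of \cite{BB} solves the linear program
\[
\text{maximize }\sum_{i=1}^N g(x_i)\quad\text{subject to}\quad
\sum_{i=1}^N(x_i-\alpha)\,g(x_i)=0,\quad 0\leq g(x_i)\leq1 .
\]
Let $h\in W_\alpha$ be separable with $b=(c,d)$, and suppose that no sample point lies on the separating hyperplane. Then $c^T\alpha+d>0$, so $h$ is optimal by Theorem \ref{thm}. Any optimal $g$ gives equality in (\ref{chain}), so $\Delta_g(b)=0$, and (\ref{key}) shows that $g=h$ on the sample. Thus $h$ is the only solution.

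\section{Examples}\label{examples}

The first two examples show that neither side condition of Theorem \ref{thm} can be dropped. Both distributions satisfy the assumptions of \cite{BB}.

First, let $P$ be standard Gaussian and $h\equiv1$. This class is maximal. It is not linearly separable, because every open half-space has positive probability. This exception is a matter of convention, since it disappears if $b=(0,1)$ is admitted. For general $P$, a class with $P(h)=1$ is always maximal, and it is separable exactly when some closed half-space has probability $1$.

Second, let $P$ be uniform on the points $(-1,0)$, $(0,0)$, $(1,0)$, $(0,-1)$. The indicator of $\{(0,0)\}$ is separable with $c=(0,1)$, $d=0$, and has probability $1/4$. The first three points form a class with the same mean and probability $3/4$. The proof in \cite{BB} misses this case when it takes a boundary point of the moment set to be the last point of that set on its ray from the origin: the ray may run along the boundary.

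The third example explains what our proof saves. The shortest form of the usual argument that we know is the following. For maximal $h$, the point $\varphi(h)$ is not interior to the convex set of all moment vectors, the supporting hyperplane theorem gives $b\neq0$ with $\Delta_h(b)=0$, and (\ref{key}) applies. This is brief only because the quoted theorem is essentially the necessity statement itself. Indeed, let $C$ be convex with $0\notin C$, and let $P$ be uniform on $0$ and finitely many points $x_i\in C$. The indicator of $\{0\}$ is maximal, so necessity gives a unit vector $c$ with $c^Tx_i\leq-d\leq0$ for all $i$. By compactness of the sphere, one $c$ serves all points of $C$. Taking for $C$ the interior of a convex body with $0$ on its boundary, we recover the supporting hyperplane theorem.

Written out in the standard way, the usual argument therefore needs a nearest-point projection onto a convex set and a limit of normal vectors. It also needs either the closedness of the moment set, which comes from weak compactness, or the lemma that a convex set and its closure have the same interior. The proof in Section \ref{main} replaces all of this by the inequality $\log(1+e^t)\geq t_+$ and the vanishing of a gradient at a minimum.

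\section{Conclusion}\label{conclusion}

In this paper, we proved the Bauman--Bauman theorem by minimizing a logistic loss. The same few lines handle continuous and discrete distributions, under a first moment assumption only. We also identified the two degenerate cases in which the original wording fails and gave a characterization of maximal classes that includes them.

A natural question for further work is whether the logistic fit, with $\varepsilon$ gradually increased, is a practical substitute for the linear program when the mean is estimated from a small sample.

\end{document}
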